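# An Exact Function-Counting Theorem for Cascades of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cascade of linear classifiers sorts the examples by the stage at which they are rejected. The growth function proposed by Ludwig, Nunes, Ribeiro, and Premebida bounds the number of these exit patterns through the Vapnik–Chervonenkis (VC) dimensions of the stages. This paper determines the maximum number of exit patterns exactly, for every number of stages, all feature dimensions, and every sample size. The formula extends Cover's function-counting theorem and is built from the face numbers of cyclic polytopes. Unlike Cover's count, the number of patterns varies among samples in general position, and it is maximized by polynomial features of one variable. When each stage may have its own descriptor and the sample is large enough, the formula also gives the growth function of the final accept/reject decision, up to a factor exponential in the total number of features. Finally, among linear decision trees with at least two features and a separate descriptor per node, polynomial features are extremal for all sample sizes if and only if the tree is a cascade. For one tree with three tests, the exact count is equivalent to the rectilinear crossing number of the complete graph.**

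***Index Terms*—Cascade classifier, cyclic polytope, decision list, growth function, statistical learning, upper bound theorem.**

## I. Introduction

CASCADE classifiers submit an example to a sequence of tests and discard it at the first failure, which makes them a standard tool in object detection [1]. Ludwig *et al.* [2] studied cascades of linear stages, each with its own image descriptor. For $l$ examples and $k$ stages of VC dimensions $h_1,\dots,h_k$, they proposed the count

$$N_{casc}=\sum_{i_1\le h_1}\binom{l}{i_1}\sum_{i_2\le h_2}\binom{l-i_1}{i_2}\cdots\sum_{i_k\le h_k}\binom{l-i_1-\dots-i_{k-1}}{i_k}.\tag{1}$$

This sum can exceed $2^l$, so it is not the number of final decisions. What its derivation counts is the number of *exit patterns*, i.e., records of which stage rejects which example. In fact, (1) is exactly the number of exit patterns when stage $j$ may reject any set of at most $h_j$ examples. Hence, VC dimensions alone cannot give a smaller bound on that number.

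This paper asks for the true maximum when the stages are linear. For one stage, the answer is Cover's theorem [3], and all samples in general position are alike. With more stages it matters how many examples each separation passes on, and this depends on the geometry of the sample. The contributions are:

1) the exact maximum number of exit patterns of any cascade of linear classifiers, which is also the multiclass growth function of a linear decision list with one class per exit (Theorem 1 of Section IV);
2) a characterization of the samples in general position that attain it, when there are at least as many examples as features in total (Theorem 2 of Section IV);
3) the logarithm of the growth function of the final decision, up to an additive constant per feature, for separate descriptors and sufficiently many examples (Theorem 3 of Section V);
4) a proof that the extremal property in Theorem 1 fails for every other tree shape, assuming separate descriptors with at least two features, and a link with crossing numbers (Theorems 4 and 5 of Section VI).

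The exact formula concerns exit patterns. For the final binary decision it is an upper bound, sharp only in the sense of item 3.

Section II reviews earlier work. Section III analyzes a single stage, and Sections IV–VI prove the theorems. Section VII gives numerical examples and Section VIII concludes. The classical tools are stated in the Appendix.

## II. State of the Art

Cover [3] counted the linear separations of a sample in general position, and recent refinements treat a single classifier on structured data [4]. For combinations of classifiers, the usual device is to multiply the counts of the components. It is used for intersections in [5] and for threshold decision lists in [6]. The resulting $O(dk\log k)$ bound on the VC dimension of $k$-fold intersections has the right order for abstract classes [7] and for halfspaces in dimension $d\ge4$ [8]. Partitions induced by axis-parallel trees are counted in [9]. To our knowledge, no exact count was available for cascades with arbitrary numbers of linear stages and features.

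The geometric side of the problem is the theory of $i$-sets, the subsets of size $i$ that a hyperplane can cut off. McMullen's upper bound theorem [10] states that cyclic polytopes have the most faces. Clarkson and Shor [11] related moments of such counts to faces of subsamples, and exact relations are developed in [12]. Lemma 1 below is an identity of this kind, and we do not claim its idea as new. The maximum number of $i$-sets is a long-standing problem, and Streltsova and Wagner [13] discuss the conjecture of Eckhoff, Linhart, and Welzl on its cumulative version. Our observation is that the particular weighted sum arising in a cascade can be maximized without solving either problem, because a positivity property is inherited from stage to stage.

Section VI uses two further known ideas: the local changes of a configuration called mutations (see [13]), and the relation between planar $i$-sets and convex quadrilaterals [14], [15].

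## III. Counting the Separations of a Single Stage

### A. Cascade Model

Let $X$ be a sample of $l$ examples. Stage $j$ has a descriptor $\varphi_j$ with values in $\mathbb R^{d_j}$, $d_j\ge1$, and accepts $x$ if $\mathbf w_j\cdot\varphi_j(x)+b_j>0$. Its VC dimension is thus at most $h_j=d_j+1$. We write

$$D_j=d_j+\dots+d_k,\qquad D_{k+1}=0,\qquad H=D_1 .$$

The *exit stage* of $x$ is the first stage that rejects it, or $k+1$ if none does. The *exit pattern* is the list of exit stages of the examples.

With the sample and descriptors fixed, let the weights and biases vary. We denote by $L(l)$ the largest number of exit patterns, and by $N(l)$ the largest number of finally accepted subsets. Both maxima are over all samples of size $l$ and all descriptors. Clearly $N(l)\le L(l)$.

For $B\subseteq X$, let $\mathcal S_j(B)$ be the family of subsets of $B$ that stage $j$ can accept, and let $L_j(B)$ be the number of exit patterns of stages $j,\dots,k$ on $B$. Then

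$$L_j(B)=\sum_{A\in\mathcal S_j(B)}L_{j+1}(A),\qquad L_{k+1}(B)=L_j(\emptyset)=1.\tag{2}$$

By lowering the bias slightly, every separation can be realized with no example on the hyperplane. Therefore $\mathcal S_j(B)$ is closed under complements, and a small perturbation of the feature vectors destroys no separation. When maximizing, we may thus assume *general position*: any $d_j+1$ or fewer feature vectors of stage $j$ are affinely independent.

A stage has *polynomial features* if it maps the examples to distinct points $(t,t^2,\dots,t^{d_j})$. It can then accept exactly the subsets whose indicator sequence, in the order of $t$, changes value at most $d_j$ times.

### B. Face Numbers

Let $U\subset\mathbb R^d$ consist of $m$ points in general position. A proper subset $S\subset U$, possibly empty, is a *face* if some affine function vanishes on $S$ and is positive on $U\setminus S$. Let $f_s(U)$ be the number of faces with $s$ points. The set $U$ is *neighborly* if each proper subset with at most $\lfloor d/2\rfloor$ points is a face. Subsets of neighborly sets are neighborly, and polynomial features give neighborly sets.

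For $0\le s\le d$ and $s<m$, let $F_d(m,s)$ be the value of $f_s$ for polynomial features, i.e., a face number of the cyclic polytope. It equals $\binom ms$ if $m\le d+1$. For $m\ge d+1$ it is [16, Ch. 8]

$$F_d(m,s)=\sum_{i=0}^{s}\binom{d-i}{s-i}\binom{m-d-1+\min(i,d-i)}{\min(i,d-i)}.\tag{3}$$

In particular, it is nondecreasing in $m$ for $m>s$. For $1\le m\le d$ we add the convention

$$F_d(m,m)=\begin{cases}2,& d-m\text{ even},\\ 0,& d-m\text{ odd}.\end{cases}\tag{4}$$

Then, for all $m\ge d$,

$$F_d(m,d)=\binom{m-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{m-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.\tag{5}$$

### C. Moments of the Number of Survivors

*Lemma 1:* Let $B$ be a set of $n$ points in general position in $\mathbb R^d$, and let $\mathcal S(B)$ be its family of linearly separable subsets. For every $r\ge1$,

$$\sum_{A\in\mathcal S(B)}\binom{|A|}{r}=\sum_{s=0}^{d}\ \sum_{\substack{U\subseteq B\\|U|=r+s}}f_s(U)\ \le\ \sum_{s=0}^{d}F_d(r+s,s)\binom{n}{r+s}.\tag{6}$$

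Equality holds if $B$ is neighborly or if $r=1$.

*Proof:* The left-hand side counts pairs $R\subseteq A$ with $|R|=r$. Fix $R$, and let $K_R$ be the set of affine functions that are positive on $R$. It is open, convex, and nonempty, and it does not contain the zero function.

Each $x\in B\setminus R$ defines the hyperplane of affine functions vanishing at $x$. The cells into which these hyperplanes divide $K_R$ correspond bijectively to the separable sets $A\supseteq R$.

The hyperplanes of a set $S\subseteq B\setminus R$ have a common point in $K_R$ exactly when $S$ is a face of $R\cup S$. In that case general position forces $|S|\le d$, and their intersection has codimension $|S|$. By Lemma 6, the number of cells is the number of such sets $S$. Summing over $R$ and putting $U=R\cup S$ gives the identity.

The inequality, and equality for neighborly sets, follow from Lemma 5. If $r=1$, every $U$ has at most $d+1$ points, so equality is automatic. ■

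## IV. Exact Count for a Cascade of Linear Classifiers

Starting from $c^{(k+1)}=(1,0,0,\dots)$, define sequences $c^{(k)},\dots,c^{(1)}$ by

$$c^{(j)}_0=1+(-1)^{d_j}c^{(j+1)}_0,\qquad c^{(j)}_m=\sum_{s=0}^{\min(m,d_j)}F_{d_j}(m,s)\,c^{(j+1)}_{m-s}\quad(m\ge1).\tag{7}$$

By induction, $c^{(j)}_m=0$ for $m>D_j$, and

$$c^{(j)}_{D_j}=\prod_{i=j}^{k}F_{d_i}(D_i,d_i)>0.\tag{8}$$

The constant term may be negative. The next lemma shows that no other term is, which allows Lemma 1 to be applied at every stage.

*Lemma 2:* For all $j$ and all $m\ge1$, we have $c^{(j)}_m\ge0$.

*Proof:* Write $c=c^{(j+1)}$, $c'=c^{(j)}$, and $d=d_j$. From (4) and (7), $c'_0+c'_1=1+c_0+c_1$ and $|c'_0|\le1+|c_0|$. Hence

$$c^{(j)}_0+c^{(j)}_1=k-j+2\ge|c^{(j)}_0|\qquad\text{for all }j,$$

which gives $c^{(j)}_1\ge0$.

For $m\ge2$, use downward induction on $j$. The only possibly negative term of $c'_m$ is $F_d(m,m)c_0$, which occurs when $m\le d$ and $c_0<0$. The sum then also contains $F_d(m,m-1)c_1=mc_1$. These two terms add up to at least $2(c_0+c_1)>0$. ■

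*Theorem 1:* For all $k$, all $d_1,\dots,d_k\ge1$, and all $l\ge1$,

$$L(l)=\sum_{m=0}^{H}c^{(1)}_m\binom lm .\tag{9}$$

The maximum is attained when every stage has polynomial features. In particular, for fixed $d_1,\dots,d_k$,

$$L(l)\sim\frac{l^H}{H!}\prod_{j=1}^kF_{d_j}(D_j,d_j)\qquad(l\to\infty).\tag{10}$$

*Proof:* Assume general position, and put $p_j(n)=\sum_m c^{(j)}_m\binom nm$. We prove by downward induction that $L_j(B)\le p_j(|B|)$ for every nonempty $B$, with equality for polynomial features. The case $j=k+1$ is trivial.

Let $c=c^{(j+1)}$, $d=d_j$, and $n=|B|\ge1$. The empty set occurs once in (2). It contributes $1$, whereas $p_{j+1}(0)=c_0$. The induction hypothesis therefore gives

$$L_j(B)\le 1-c_0+c_0|\mathcal S_j(B)|+\sum_{r\ge1}c_r\sum_{A\in\mathcal S_j(B)}\binom{|A|}r.\tag{11}$$

By Lemma 4 and (4), the first three terms equal

$$1+(-1)^dc_0+c_0\sum_{m=1}^dF_d(m,m)\binom nm .$$

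This is an identity, so the sign of $c_0$ does not matter. By Lemmas 1 and 2, the last term of (11) is at most

$$\sum_{r\ge1}\sum_{s=0}^d c_rF_d(r+s,s)\binom n{r+s}.$$

Collecting the coefficient of $\binom nm$ gives (7), so $L_j(B)\le p_j(n)$. For polynomial features, every inequality used is an equality. Finally, (10) follows from (8). ■

The formula is directly comparable with (1). Grouping (1) by $m=i_1+\dots+i_k$ gives an expansion in $\binom lm$ whose coefficients obey $c'_m=\sum_{s\le h_j}\binom ms c_{m-s}$. Apart from the boundary terms, the exact count is obtained by replacing the face numbers $\binom ms$ of a simplex by those of a cyclic polytope.

Theorem 1 does not require separate descriptors. Suppose that each stage reads a prescribed subset of the coordinates of one feature vector, and take that vector to be $(t,t^2,t^3,\dots)$ with $t>0$. By Descartes' rule of signs, any $d_j$ of these coordinates give points in general position and allow at most $d_j$ sign changes. By Lemma 4, all such sign sequences occur. Hence (9) is attained however the stages share their features.

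*Theorem 2:* Let $l\ge H$, and let the feature vectors of every stage be in general position. The sample has $L(l)$ exit patterns if and only if $\varphi_j(X)$ is neighborly for every $j$ with $D_{j+1}\ge2$.

*Proof:* If $D_{j+1}\le1$, only the moment $r=1$ can occur in (11). The stated condition therefore makes every step of the previous proof an equality.

Conversely, let $r=D_{j+1}\ge2$ and $d=d_j$. Suppose that $S\subset\varphi_j(X)$ has at most $\lfloor d/2\rfloor$ points and is not a face. The affine functions vanishing on $S$ form a space of dimension $d+1-|S|$. By Helly's theorem, there are at most $d+2-|S|$ further points on which none of these functions is everywhere positive.

Since $d+2\le d+r\le l$, some subset $U$ of exactly $d+r$ points is therefore not neighborly. By Lemma 5, $f_d(U)<F_d(d+r,d)$. Thus (6) is strict for this $r$, whose coefficient in (11) is positive by (8). Hence $L_j(X)<p_j(l)$. Every earlier stage can accept all of $X$, so the strict inequality passes through (2) to $L_1(X)$. ■

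## V. VC-Style Analysis of the Final Decision

Since $N\le L$, (9) can be used in the standard growth-function bounds. For example, fix the descriptors and draw $n$ independent negative examples. By [17, Th. 4.3], with probability at least $1-\eta$, the true and empirical false positive rates of all cascades satisfy

$$|FP-FP_{emp}|\le\sqrt{\frac{8}{n}\log\frac{4L(2n)}{\eta}}.$$

The same holds for the true positive rate with $n$ positive examples. The next theorem shows how little is lost in replacing $N$ by $L$. Logarithms are natural unless indicated.

*Theorem 3:* Suppose that each stage may have its own descriptor, and let $l\ge H\max(2,\lceil\log_2k\rceil)$. Put

$$\Psi=H\log\frac lH+\sum_{j=1}^k\left\lfloor \frac{d_j}2\right\rfloor\log\frac H{d_j}.$$

Then

$$\Psi-3H\le\log N(l)\le\log L(l)\le\Psi+4H.\tag{12}$$

*Proof:* Put $m_j=\lfloor d_j/2\rfloor$ and $\|c\|=\sum_m|c_m|$.

For the upper bound, consider the total weight with which each coefficient enters (7). For $1\le r\le D_{j+1}$, the weight of $c^{(j+1)}_r$ is

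$$\sum_sF_{d_j}(r+s,s)\le\sum_sF_{d_j}(H,s)\le2^{d_j}F_{d_j}(H,d_j)\le2^{d_j+1}\binom H{m_j}.$$

Here the second inequality holds because every face lies in a face with $d_j$ points, and the third follows from (5). The weight of $c_0^{(j+1)}$ is at most $d_j+2\le2^{d_j+1}$ in absolute value. Since $\|c^{(j+1)}\|\ge1$, we obtain

$$\|c^{(j)}\|\le3\cdot2^{d_j}\binom H{m_j}\|c^{(j+1)}\|.$$

Now use $\binom H{m_j}\le(3eH/d_j)^{m_j}$, and $\binom lm\le(el/H)^H$ for $m\le H$. This gives

$$\log L(l)\le\Psi+H\left(1+\log6+\tfrac12\log 3e\right)\le\Psi+4H.$$

For the lower bound, put $M=\sum_jm_j$, $\mu=\lceil\log_2k\rceil$, and $q=\lfloor l/(2H)\rfloor\ge l/(4H)$. Form $M$ *common blocks*, each made of a left list of $q$ examples, a right list of $q$ examples, and $\mu$ markers. In each common block, choose $k$ distinct subsets of the markers as codes for the stages. Also give each stage with odd $d_j$ a *private list* of $q$ examples. This uses $Hq+M\mu\le l$ examples.

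Stage $j$ receives polynomial features in the following order. Its private list, if any, comes first. Then come the common blocks, each arranged as: left list, code of stage $j$, right list, remaining markers. All other examples come last.

Assign the common blocks to the stages, $m_j$ of them to stage $j$. In each of its blocks, stage $j$ rejects an interval made of a nonempty suffix of the left list, its code, and a nonempty prefix of the right list. It also rejects a nonempty prefix of its private list, if it has one. This requires at most $d_j$ sign changes.

The set of rejected examples reveals the owner of each block, through the markers, and the lengths of all the suffixes and prefixes. Hence

$$N(l)\ge q^H\,\frac{M!}{m_1!\cdots m_k!}.$$

If $M=0$, this proves the claim. Otherwise, $M!\ge(M/e)^M$ and $m_j!\le(d_j/2)^{m_j}$ give

$$\log N(l)\ge\Psi-H\log4-M+M\log\frac{2M}H .$$

Finally, $M\le H/2$ and $M\log(2M/H)\ge-H/(2e)$, so the total loss is less than $3H$. ■

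For comparison, the logarithms of (1) and of the product of Cover's counts are both at least $H\log(l/H)+\sum_jd_j\log(H/d_j)-H$. For $k$ stages with $d$ features each, under the hypotheses of Theorem 3, both therefore overestimate $\log N(l)$ by at least $\lceil d/2\rceil k\log k-5dk$.

## VI. Cascades Versus Decision Trees

Consider a binary tree whose internal nodes are linear tests, each with its own descriptor. An exit pattern now records the leaf reached by each example. Let $L_T(l)$ be the maximum number of patterns of a tree $T$, and let $P_T(l)$ be their number when all nodes have polynomial features.

A node is *branching* if both its children are tests. A tree without branching nodes is a cascade, so $L_T=P_T$ by Theorem 1. To prove a converse, we alter a single separation of the polynomial features.

*Lemma 3:* Let $d\ge2$ and $l\ge d+2$, and put $\alpha=\lfloor d/2\rfloor$ and $\beta=d+1-\alpha$. There are $l$ ordered points in $\mathbb R^d$, and a set $Z$ of $d+1$ of them, with the following property. The separable subsets of any subset $B$ are those with at most $d$ sign changes, with one exception. If $Z\subsetneq B$, one complementary pair of sizes $\alpha$ and $|B|-\alpha$ is replaced by a pair of sizes $\beta$ and $|B|-\beta$.

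*Proof:* Let $Z=\{1,\dots,d,l\}$. For small $\varepsilon>0$, put $t_i=i\varepsilon$ for $i\le d$, $t_i=i$ for $d<i<l$, and $t_l=-\varepsilon$. Define

$$\mathbf v_i=\operatorname{sgn}(t_i)^d\,(1,t_i,\dots,t_i^d).$$

By the Vandermonde formula, any $d+1$ of these vectors, in increasing order of index, have a positive determinant. Obtain $\mathbf v'_i$ by negating the last coordinate of $\mathbf v_i$ for $i\in Z$ and leaving the other vectors unchanged.

The determinant indexed by $Z$ changes sign. Any other determinant that involves $s\ge1$ members of $Z$ has $s\le d$ and is of order $\varepsilon^{s(s-1)/2}$. Expansion along the last coordinate shows that it changes by $O(\varepsilon^{d+(s-1)(s-2)/2})$. It therefore stays positive for small $\varepsilon$.

By the theorems of Gordan and Carathéodory, a sign vector is realized by a linear functional unless it agrees, on some $d+2$ indices, with the signs of a linear dependency. By Cramer's rule, these forbidden signs alternate for the $\mathbf v_i$. So the realized sign vectors are those with at most $d$ changes.

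For the $\mathbf v'_i$, the forbidden signs differ only on the sets $Z\cup\{y\}$, where the sign at $y$ is reversed. Define $\tau$ on $Z$ by $\tau_i=(-1)^{d-i}$ for $i\le d$ and $\tau_l=+$. It has $\alpha$ minus signs and $\beta$ plus signs. The forbidden patterns on $Z\cup\{y\}$ are $\pm(\tau,-)$ for the $\mathbf v_i$ and $\pm(\tau,+)$ for the $\mathbf v'_i$.

Thus the two systems can differ only on sets $B\supsetneq Z$, and only in sign vectors that equal $\pm\tau$ on $Z$. In both systems the vectors indexed by $Z$ are independent, so $\tau$ has a realized extension to $B$. This extension must be $(\tau,+,\dots,+)$ in the first system and $(\tau,-,\dots,-)$ in the second. This is the stated replacement.

Since $d\ge2$, $\tau$ is not constant. Hence some functional $\theta$ is positive on all the $\mathbf v'_i$. The points $\mathbf v'_i/\theta(\mathbf v'_i)$, in the affine space $\{\theta=1\}\cong\mathbb R^d$, have the required separations. ■

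*Theorem 4:* Let every test of $T$ have its own descriptor with at least two features. If $T$ has a branching node, then $L_T(l)>P_T(l)$ for all sufficiently large $l$. Consequently, $L_T(l)=P_T(l)$ for all $l$ if and only if $T$ is a cascade.

*Proof:* Let $P_u(n)$ be the count for the subtree rooted at $u$, with polynomial features on $n$ examples; at a leaf, $P_u=1$. It is nondecreasing in $n$. If $u$ has $d$ features and children $w,w'$, then

$$P_u(n)=\sum_AP_w(|A|)\,P_{w'}(n-|A|),\tag{13}$$

where $A$ runs over the $\Theta(n^d)$ subsets with at most $d$ sign changes.

For large $n$, a fixed positive fraction of these subsets are *balanced*, meaning $n/4\le|A|\le3n/4$. To see this, put the first change between positions $n/4$ and $n/3$, and the other $d-1$ after position $2n/3$. By induction, $P_u(n)=\Theta(n^{D})$, where $D$ is the total number of features in the subtree.

Choose a lowest branching node $v$, with $d$ features. Its two subtrees are cascades, whose counts $f$ and $g$ are nonconstant polynomials for $n\ge1$ by Theorem 1. Both counts are strictly increasing. Indeed, every pattern extends to an additional last example, and the pattern in which all examples pass extends in at least two ways.

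Give $v$ the points of Lemma 3, assigned to the examples by a uniformly random bijection. Keep polynomial features at the other nodes. A fixed set of $n$ examples receives all of $Z$ with probability $\binom n{d+1}/\binom l{d+1}$. Its expected number of patterns below $v$ is therefore $P_v(n)+\Delta_v(n)/\binom l{d+1}$, where $\Delta_v(n)=0$ for $n\le d+1$, and otherwise

$$\Delta_v(n)=\binom n{d+1}\big[\psi_n(\beta)-\psi_n(\alpha)\big],\qquad\psi_n(i)=f(i)g(n-i)+g(i)f(n-i).$$

Since $\beta>\alpha$, and

$$\psi_n(\beta)-\psi_n(\alpha)=g(n)\big[f(\beta)-f(\alpha)+o(1)\big]+f(n)\big[g(\beta)-g(\alpha)+o(1)\big],$$

we have $\Delta_v(n)\to\infty$.

Now move toward the root. Let $u$ be an ancestor of $v$, let $w$ be its child on the path to $v$, and let $w'$ be its other child. By linearity of expectation, the expected count below $u$ is $P_u(n)+\Delta_u(n)/\binom l{d+1}$, where

$$\Delta_u(n)=\sum_A\Delta_w(|A|)\,P_{w'}(n-|A|)$$

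and $A$ runs as in (13). These functions do not depend on $l$.

Suppose that $\Delta_w(n)\to\infty$. Then $\Delta_w\ge-\kappa$ for some constant $\kappa\ge0$, so each term is at least $-\kappa P_{w'}(n)$. For large $n$, each balanced term is at least $P_{w'}(\lceil n/4\rceil)\min_{i\ge n/4}\Delta_w(i)$. Since $P_{w'}(n)=O(P_{w'}(\lceil n/4\rceil))$ and the balanced terms form a positive fraction, $\Delta_u(n)\to\infty$.

At the root, the expected count thus exceeds $P_T(l)$ for large $l$, and so does the count for some bijection. ■

Branching also changes the nature of the problem. Let $\overline{\mathrm{cr}}(K_l)$ be the rectilinear crossing number of the complete graph. It is the minimum number of four-point subsets in convex position among $l$ planar points in general position, and no formula for it appears to be known.

*Theorem 5:* Let $T$ consist of a root with two features and two child tests with one feature each. Then, for $l\ge1$,

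$$L_T(l)=4l+8\binom l2+24\binom l3+24\binom l4-8\,\overline{\mathrm{cr}}(K_l).\tag{14}$$

*Proof:* We may assume general position. A child has $2a$ patterns on $a\ge1$ examples and one pattern on the empty set. So the count is $4l+4\sum_A|A|(l-|A|)$, summed over the separations of the root.

Let $Q$ be the number of four-point subsets of the root's feature vectors in convex position. Such a subset has four edges, and any other has three. The identity in Lemma 1 gives

$$\sum_A|A|=l+2\binom l2+3\binom l3,\qquad\sum_A\binom{|A|}2=\binom l2+3\binom l3+3\binom l4+Q.$$

Since $a(l-a)=(l-1)a-2\binom a2$, it follows that

$$\sum_A|A|(l-|A|)=2\binom l2+6\binom l3+6\binom l4-2Q.$$

Minimizing $Q$ yields (14). ■

Convex position, which maximizes the count for cascades with planar features, thus minimizes it for this tree among samples in general position.

## VII. Numerical Examples

Let every stage have two features. For two and three stages, Theorem 1 gives, respectively,

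$$L(l)=3+6\binom l2+6\binom l3+8\binom l4,$$

$$L(l)=4+12\binom l2+24\binom l3+56\binom l4+70\binom l5+48\binom l6 .$$

Table I compares these values with the earlier bounds. The exact values can be checked directly from (2), since $l$ points in convex position have $l$ separable subsets of each size from $1$ to $l-1$.

TABLE I. Exit Patterns of Ten Examples, With Two Features per Stage

| Stages | Exact maximum (9) | Product of Cover's counts | Nested sum (1) |
|---|---|---|---|
| 1 | 92 | 92 | 176 |
| 2 | 2673 | 8464 | 13 341 |
| 3 | 42 904 | 778 688 | 398 476 |

For $k$ such stages, (10) becomes $L(l)\sim l^{2k}/(1\cdot3\cdots(2k-1))$. The product of Cover's counts is asymptotic to $l^{2k}$, and (1) has order $l^{3k}$.

## VIII. Conclusion

The quantity bounded by the nested sum of [2] has an exact value for linear stages. It is a polynomial in the sample size, built from face numbers of cyclic polytopes and attained by neighborly feature vectors. With separate descriptors and enough examples, its logarithm is within $7H$ of that of the growth function of the final decision. The exact value of the latter is not determined here.

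The extremal property comes from the sequential structure of the cascade. Among trees with separate descriptors of at least two features, it is lost for large samples as soon as one node branches.

## Appendix

This appendix states the classical results used in the proofs.

*Lemma 4 [3]:* A set of $n\ge1$ points in general position in $\mathbb R^d$ has exactly

$$2\sum_{s=0}^d\binom{n-1}s=2\sum_{\substack{0\le m\le d\\ d-m\text{ even}}}\binom nm$$

linearly separable subsets. The second form follows from Pascal's rule.

*Lemma 5 [10], [16, Ch. 8]:* Let $U$ consist of $m$ points in general position in $\mathbb R^d$. Then $f_s(U)\le F_d(m,s)$ for $0\le s\le\min(d,m-1)$, with equality if $U$ is neighborly. If $m\ge d+2$ and $f_d(U)=F_d(m,d)$, then $U$ is neighborly.

The theorem is usually stated for the vertex set of a polytope. The form above follows because (3) is nondecreasing in $m$, and (5) is strictly increasing in $m$ when $d\ge2$.

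*Lemma 6 (see [18]):* Let $K$ be a nonempty open convex subset of a finite-dimensional real affine space. Take finitely many hyperplanes such that any $s$ of them with a common point in $K$ intersect in codimension $s$. Then the number of cells into which they divide $K$ equals the number of subfamilies with a common point in $K$, the empty subfamily included.

*Proof:* Use induction on the number of hyperplanes, discarding those that miss $K$. Adding a hyperplane $G$ splits one cell for each cell into which the other hyperplanes divide $K\cap G$. By induction inside $G$, this is the number of subfamilies that contain $G$ and have a common point in $K$. ■
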